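# Every coupling raises the entropy of some state in proportion to its strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hutter and Wehner showed that, for a large environment, almost all states are *pretty lazy*: no coupling changes the entropy of the system quickly. We ask whether a *coupling* can be pretty lazy on all states. For the von Neumann entropy in finite dimensions, it cannot. Every Hamiltonian raises the entropy of some pure state, and lowers that of another, at a rate of at least one ninth of its interaction strength. Our main result is the finite-time version: a unitary that raises the entanglement entropy of no pure state by more than $\varepsilon$ is within $C\varepsilon$, in operator norm, of a product unitary, possibly composed with the swap. The constant $C$ is independent of both dimensions, no ancillas are used, and nothing is assumed about entropy decreases. The analogous statement for the purity is false.

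---

A state of a system $S$ and its environment $E$ is *lazy* if the entropy rate of $S$ vanishes for all couplings [1]. Such states are rare. Hutter and Wehner [2] found that the approximate notion behaves very differently: when $E$ is large, the rates of almost all states are tiny compared with the interaction strength.

What happens if we exchange the roles of state and coupling? The exact question again has a restrictive answer, since only product unitaries and their compositions with the swap create no entanglement [3]. But as with states, many more could come close. Can a strong interaction be pretty lazy on *all* states?

An example suggests that it might. Let $\Phi$ be maximally entangled in $\mathbb C^d\otimes\mathbb C^d$, and let
$$U_\Phi=\mathbb I-2|\Phi\rangle\langle\Phi| .$$
This gate is far from all non-entangling ones. Yet for large $d$ it hardly moves any product state, and it hardly changes the purity of $S$ for any pure state (see the appendix).

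Upper bounds on entropy rates are well understood [4, 5], and the maximal rate is known for two qubits without ancillas [6] and for product Hamiltonians [7]. Less is known from below. With ancillas, every non-product gate has positive entangling capacity, bounded below by the entropy of its operator Schmidt coefficients [8, 9]. That bound, like the product test for unitaries [10], sees only the average behaviour of a gate, and for $U_\Phi$ it is $O(d^{-2}\ln d)$. Entropy changes and distances to local gates were both proposed as measures of strength in [9]. We know of no earlier dimension-independent lower bound on the former in terms of the operator-norm distance. A further obstacle is that some gates destroy far more entanglement than they can create [11, 12], so bounds on increases and decreases are not interchangeable.

## Result

Throughout, $2\le d_S,d_E<\infty$, $d=\min\{d_S,d_E\}$, and logarithms are natural. For a pure state $\psi$ of $SE$, let $\mathsf S(\psi)$ be the entropy of its marginal. As in [2], let $H_{\rm int}$ be the part of a Hamiltonian whose two partial traces vanish.

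**Theorem 1.** *For every Hamiltonian there are pure states $\psi_\pm$ of $SE$ for which*
$$\pm\frac{d\mathsf S}{dt}\ \ge\ \frac19\|H_{\rm int}\|_\infty .$$

For finite times, define
$$\mathcal E(U)=\max_\psi\,[\mathsf S(U\psi)-\mathsf S(\psi)],\qquad \operatorname{dist}(U)=\min_{G\in\mathcal G}\|U-G\|_\infty .$$
Here $\mathcal G$ consists of the unitaries $U_S\otimes U_E$ and, if $d_S=d_E$, their products with the swap.

**Theorem 2.** *There are universal constants $c,C>0$ such that every unitary on $SE$ satisfies*
$$c\,\operatorname{dist}(U)\ \le\ \mathcal E(U)\ \le\ C\,\operatorname{dist}(U)\ln d .$$

The new part is the lower bound. The upper bound follows by integrating the rate bound $O(\|H\|_\infty\ln d)$ of [2, 4]. Both sides are attained up to constants at short times, by product couplings [7] and by Bravyi's coupling [4] respectively.

For mixed states the swap is no longer an exception.

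**Corollary.** *Suppose that $U$ raises the entropy of $S$ by at most $\varepsilon$ for every density matrix $\rho_{SE}$, or lowers it by at most $\varepsilon$ for every $\rho_{SE}$. Then $\|U-U_S\otimes U_E\|_\infty\le 2\varepsilon/c$ for some unitaries $U_S,U_E$.*

In particular, the entangling capacity of [8] is at least a universal constant times the operator-norm distance to product gates.

## Proof

We first prove Theorem 1, using lazy states as probes. Theorem 2 then takes three stages. We control $U$ on product states, exclude eigenvalues away from $\pm1$, and turn this into a linear bound. Three auxiliary lemmas are proved in the appendix.

**Notation.** We identify a vector $v$ of $SE$ with a matrix, with singular values $s_1\ge s_2\ge\cdots$ and normalized $S$-marginal $\rho_v$. We call $v$ *flat* if its nonzero $s_i$ are equal. The flat unit vectors are exactly the lazy pure states. Two vectors are *locally orthogonal* if their marginals have orthogonal supports on both $S$ and $E$.

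Put $Q(v)=\|v\|^2\,\mathsf S(v/\|v\|)$ and $Q(0)=0$, so that $Q(Uv)\le Q(v)+\mathcal E(U)\|v\|^2$. Let $\tau$ be a state whose support contains that of $\rho_v$, and let $K=-\ln\tau$. Positivity of relative entropy and operator monotonicity of the logarithm give
$$Q(v)\le\langle v|K|v\rangle,\qquad \langle v|K|v\rangle\le Q(v)+\|v\|^2\ln m\quad\text{if }\tau\ge\rho_v/m. \tag{1}$$
Taking for $\tau$ the average of the $\rho_{v_j}$, and using $K\geq0$, we get
$$Q\Big(\sum_{j=1}^m v_j\Big)\le m\sum_j\big[Q(v_j)+\|v_j\|^2\ln m\big]. \tag{2}$$

With the Ky Fan norms $\|v\|_{(t)}^2=\sum_{i\le t}s_i^2$, define the seminorm $N_r$ by
$$N_r(v)^2=\sum_{i\le r}s_i^2\ln\frac ri=\int_1^r\|v\|_{(t)}^2\,\frac{dt}t\ \le\ \|v\|^2\ln r .$$
Since $s_i^2\le\|v\|^2/i$,
$$Q(v)\ge\sum_i s_i^2\ln i\ge\|v\|^2\ln r-N_r(v)^2. \tag{3}$$

**Entropy rates (proof of Theorem 1).** With $K=-\ln\rho_\psi$ on its support, the rate at $\psi$ is $\langle\psi|i[H,K]|\psi\rangle$ [1], and we may assume $H=H_{\rm int}$. Let $\gamma$ be the largest rate. It suffices to show $\|H\|_\infty\le9\gamma$, since we can then replace $H$ by $-H$.

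Let $a,b$ be flat, locally orthogonal unit vectors with $\operatorname{rank}a\ge\operatorname{rank}b$. For the state $\sqrt{0.1}\,a+e^{i\alpha}\sqrt{0.9}\,b$, both are eigenvectors of $K$, with eigenvalues at least $\ln9$ apart. The best $\alpha$ gives a rate of at least $0.6\ln 9\,|\langle a|H|b\rangle|$. Hence
$$|\langle a|H|b\rangle|\le\mu:=\gamma/1.3. \tag{4}$$

A difference $|x\rangle\langle x|-|x'\rangle\langle x'|$ of pure states has the form $s(|u\rangle\langle u'|+|u'\rangle\langle u|)$, with $u,u'$ orthonormal and $0\le s\le1$. By (4), the trace of $H$ against a tensor product of two such differences is at most $4\mu$ in modulus. Averaging over $x'$ and its counterpart $y'$ gives $|\langle xy|H|xy\rangle|\le4\mu$.

Next let $\psi$ be a flat unit vector. Split it as $\psi_1+\psi_2$ by assigning each Schmidt term to one part at random. In the Schmidt basis, the off-diagonal part of $\langle\psi|H|\psi\rangle$ equals $4\,\mathbb E\langle\psi_1|H|\psi_2\rangle$, which has modulus at most $2\mu$ by (4). Thus $|\langle\psi|H|\psi\rangle|\le6\mu$.

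Now suppose that all ratios of nonzero singular values of $\psi$ are powers of $2$. Then $F(t)=\langle\psi|e^{-itK}He^{itK}|\psi\rangle$ has period $2\pi/\ln4$. Its derivative is the entropy rate of $e^{itK}\psi$, so $F'\le\gamma$. Therefore $F(0)$ differs from the mean of $F$ by at most $\pi\gamma/\ln4$. That mean is a convex combination of energies of flat states, and so
$$|\langle\psi|H|\psi\rangle|\le6\mu+\pi\gamma/\ln4\le7\gamma .$$

Finally, take an eigenvector of $H$ with eigenvalue $\pm\|H\|_\infty$. Round its singular values up to powers of $2$ and normalize. The rounding factors $g\in[1,2]$, weighted by $s_i^2$, satisfy $\mathbb Eg^2\le3\mathbb Eg-2\le\frac98(\mathbb Eg)^2$. The new vector thus has squared overlap at least $8/9$ with the eigenvector, which gives $\frac79\|H\|_\infty\le7\gamma$. ∎

**Product states.** The function $\mathcal E$ is subadditive under products of unitaries and is unchanged by multiplication with elements of $\mathcal G$. Call $U$ *$\delta$-quiet* if $\mathcal E(U)\le\delta$ and $U$ moves every unit product vector by at most $\delta$. A product of $n$ such unitaries is $n\delta$-quiet.

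**Lemma 1.** *If $\mathcal E(U)\le\varepsilon\le1$, then $G^\dagger U$ is $O(\sqrt\varepsilon)$-quiet for some $G\in\mathcal G$, with a universal implied constant.*

**States that lose little entropy.** We would like to superpose an eigenvector of $U$ with a vector that $U$ nearly fixes, so that the change of relative phase creates entropy. But a vector that moves by $\delta$ may still lose entropy of order $\delta\ln d$, which would hide the gain. The next two lemmas help us find one that does not.

**Lemma 2.** *Let $0<\kappa\le\frac14$ and $r\ge(4/\kappa)^{4/\kappa}$, and let $T$ be a unitary with $\mathcal E(T)\le\kappa$. Let $V$ be a Haar-random maximally entangled unit vector in a product of two $r$-dimensional subspaces. Then $TV=W+Y$, where $\operatorname{rank}W\le2r^\kappa$ and $\mathbb E\,N_r(Y)^2\le C_0$. The constant $C_0$ is universal, and in particular independent of $\kappa$.*

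**Lemma 3.** *Let $0<\beta\le1$, and let positive integers $r_k$ satisfy $r_{k+1}\ge(1+\beta/2)r_k$. Let $F_k$ be orthonormal vectors with $\mathsf S(F_k)\le\ln(2r_k)+1$, and let $q$ be a probability vector. For independent uniform signs,*
$$\mathbb E\,\mathsf S\Big(\sum_k\pm\sqrt{q_k}F_k\Big)\ge\sum_kq_k\ln\frac{2r_k}{q_k}-4\sum_kq_kN_{r_k}(F_k)^2-2\ln\frac{12}\beta-1 .$$

**The spectrum of a quiet unitary.** This is the main step.

**Lemma 4.** *For every $\theta\in(0,\frac14)$ there is a $\delta>0$, independent of the dimensions, such that each eigenvalue of a $\delta$-quiet unitary lies within $\theta$ of $1$ or $-1$.*

*Proof.* Suppose that $U$ is $\delta$-quiet and has an eigenvalue $\lambda$ with $|\lambda\pm1|>\theta$. We will choose $\beta$ small, $n$ large, $\kappa$ small, $r_*$ large and $\delta$ small, in this order. Each depends only on $\theta$ and the earlier choices. In particular $n\delta\le\min\{\beta,\kappa\}$. Put $T=U^n$.

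*Step 1: an approximate eigenvector of least entropy.* Among unit vectors with $\|(U-\lambda)\psi\|\le\beta$, choose $\psi$ of least entropy $\ell$. This set of vectors is invariant under $U$, so
$$\mathsf S(U\psi)\ge\mathsf S(\psi). \tag{5}$$
Let $p_i=s_i(\psi)^2$, padded with zeros. Quietness gives $|1-\lambda|\,|\langle xy|\psi\rangle|\le\beta+\delta$ for unit $x,y$. Hence $p_1\le4\beta^2/\theta^2$.

Cut the indices into consecutive blocks of lengths $2r_k$, where $r_0=\lceil2/\beta\rceil$ and $r_{k+1}=\lfloor(1+\beta)r_k\rfloor\ge(1+\beta/2)r_k$. Lower each $p_i$ to the minimum $m_k$ of its block. With $m_{-1}=p_1$, the lost weight is at most
$$\sum_k2r_k(m_{k-1}-m_k)\le2r_0p_1+\beta=O_\theta(\beta).$$
Also delete the blocks with $\ln r_k>\ell/\beta$. This loses another $O_\theta(\beta)$: every index in a block $k\ge1$ exceeds $r_k$, we have $\sum p_i\ln i\le\ell$ by (3), and block $0$ has weight at most $2r_0p_1$.

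Normalizing, we obtain in the Schmidt bases of $\psi$
$$\psi'=\bigoplus_k\sqrt{\frac{q_k}{2r_k}}\;\mathbb I_{2r_k},\qquad\|\psi-\psi'\|=O_\theta(\sqrt\beta),\qquad\beta\ln r_k\le\ell, \tag{6}$$
where $k$ runs over the surviving nonzero blocks.

*Step 2: a random partner.* For independent Haar unitaries $A_k$ of size $r_k$, set
$$R_k=\frac1{\sqrt{2r_k}}\begin{pmatrix}0&A_k\\A_k^\dagger&0\end{pmatrix},\qquad\phi=\bigoplus_k\sqrt{q_k}R_k .$$
Each $\sqrt{2r_k}R_k$ is a traceless Hermitian unitary. Consequently $a=(\psi'+\phi)/\sqrt2$ and $b=(\psi'-\phi)/\sqrt2$ are locally orthogonal unit vectors, and $\mathsf S(\phi)=\sum q_k\ln(2r_k/q_k)$. The state $\mathbb E|\phi\rangle\langle\phi|$ is a mixture of product states, so
$$\mathbb E\|U\phi-\phi\|^2\le\delta^2. \tag{7}$$

*Step 3: little weight falls to low rank.* Write $R_k=(V+V')/\sqrt2$, where $V$ and $V'$ are its two normalized corners. Each is a Haar-random maximally entangled vector of rank $r=r_k$. We claim that
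$$\mathbb E\,N_r(TV)^2\le C_1:=14C_0+24, \tag{8}$$
and likewise for $V'$. If $r<r_*$, then $N_r(V)\le1$ and quietness give the bound $2+2(n\delta)^2\ln r_*$, which suffices for small $\delta$.

Now let $r\ge r_*$ and $L=\ln r$, and write $TV=W+Y$ as in Lemma 2. We bound $\|W\|$ for each outcome $V$, and may assume $W\ne0$. By Runge's theorem there is a polynomial $f$ with
$$|1-z^nf(z)|\le\beta/16\qquad\text{for }|z|=1,\ |z-\lambda|\ge\beta/2 .$$
By rotation, its degree and the moduli of its coefficients can be taken to depend only on $\beta$ and $n$. Put $Z=f(U)W$ and $W'=W-TZ$. We have $Q(U^jW)\le(\ln2+\kappa L+j)\|W\|^2$. So (2) gives, for some $B=B(\beta,n)$,
$$Q(Z)+Q(W')+\|Z\|^2\le B(1+\kappa L)\|W\|^2\le\frac{\beta L}{100}\|W\|^2. \tag{9}$$
We choose $\kappa$, and then $r_*\ge(4/\kappa)^{4/\kappa}$, to make the last inequality hold.

The spectral theorem gives $\|(U-\lambda)W'\|\le\frac\beta2\|W'\|+\frac\beta8\|W\|$. If $\|W'\|>\|W\|/4$, then $W'/\|W'\|$ would be admissible in Step 1. By (9) and (6), its entropy would be at most $0.16\,\beta L<\ell$, contradicting minimality. Hence
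$$\|W'\|\le\tfrac14\|W\|,\qquad\|Z\|\ge\tfrac34\|W\|. \tag{10}$$

Now apply $T$ to $V-Z$. The output is $Y+W'$, so (3) gives
$$Q(T(V-Z))\ge L\|V-Z\|^2-2N_r(Y)^2-2L\|W'\|^2. \tag{11}$$
For the input, use (1) with $\tau=(\rho_V+\rho_Z)/2$. Since $\rho_V\le2\tau$ has rank $r$ and norm $1/r$, we have $\operatorname{tr}\rho_V\tau^{-1}\le2r$ and $\operatorname{tr}\rho_V\tau\le1/r$. The inequality $t^2\le e^t+e^{-t}-2$ then shows that $\|(K-L)V\|\le1$. Expanding $\langle V-Z|K-L|V-Z\rangle$ yields
$$Q(V-Z)\le L\|V-Z\|^2+1+2\|Z\|+Q(Z)+(\ln2-L)\|Z\|^2. \tag{12}$$
As $\mathcal E(T)\le1$, (11) and (12) imply
$$L\|Z\|^2-2L\|W'\|^2\le2N_r(Y)^2+Q(Z)+4\|Z\|^2+4 .$$
Inserting (9) and (10), we find $L\|W\|^2\le6N_r(Y)^2+12$. Since $N_r(TV)^2\le2N_r(Y)^2+2L\|W\|^2$, this proves (8).

*Step 4: a partner that loses almost nothing.* The law of the $R_k$ is invariant under independent sign changes. Lemma 3 with $F_k=TR_k$, together with (8), therefore gives
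$$\mathbb E[\mathsf S(\phi)-\mathsf S(U^n\phi)]\le8C_1+2\ln(12/\beta)+1 .$$
The right side does not depend on $n$, and we choose $n$ so that it is at most $n\beta$. Then $\mathbb E[\mathsf S(U^j\phi)-\mathsf S(U^{j+1}\phi)]\le\beta$ for some $0\le j<n$. By (7), the sum of two nonnegative terms
$$\big[\mathsf S(U^j\phi)-\mathsf S(U^{j+1}\phi)+\delta\big]+n\|U\phi-\phi\|$$
has mean at most $3\beta$. Fix an outcome where it is at most $3\beta$, and put $\chi=U^j\phi$. Then
$$\|\chi-\phi\|\le3\beta,\qquad\|U\chi-\phi\|\le3\beta,\qquad\mathsf S(U\chi)\ge\mathsf S(\chi)-3\beta. \tag{13}$$

*Step 5: interference.* For unit vectors $u,v$ define
$$\Delta(u,v)=Q\Big(\frac{u+v}{\sqrt2}\Big)+Q\Big(\frac{u-v}{\sqrt2}\Big)-Q(u)-Q(v).$$
Let $\mathsf x$ and $\mathsf z$ be the outcomes of the two Pauli measurements on the qubit of $(|0\rangle u+|1\rangle v)/\sqrt2$. Then $\Delta=2I(\mathsf z:S)-2I(\mathsf x:S)$. The conditional entropy of a bit is uniformly continuous in the state, independently of the dimension of the conditioning system [13]. Hence $\Delta$ has a dimension-independent modulus of continuity.

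Quietness, (5) and (13) give $\Delta(U\psi,U\chi)\le\Delta(\psi,\chi)+2\delta+3\beta$. By continuity, (6) and (13),
$$\Delta(\lambda\psi',\phi)-\Delta(\psi',\phi)\le o(1)\qquad(\beta\to0),$$
uniformly in $\lambda$ and the dimensions. On the other hand,
$$\frac{\lambda\psi'\pm\phi}{\sqrt2}=\frac{\lambda\pm1}2\,a+\frac{\lambda\mp1}2\,b .$$
By local orthogonality, the difference therefore equals $2h(|\lambda-1|^2/4)\ge2h(\theta^2/4)$, where $h$ is the binary entropy. For small $\beta$ this is a contradiction. ∎

**From the spectrum to the distance (proof of Theorem 2).** Take $\theta$ and $\delta\le\theta$ as in Lemma 4, and let $U$ be $\delta/2$-quiet. For every product unitary $G$, the operator $GUG^\dagger U$ is $\delta$-quiet, so its spectrum lies within $\theta$ of $\{1,-1\}$. At $G=\mathbb I$ it equals $U^2$, whose spectrum is near $1$. The product unitaries form a connected set, so $\|GUG^\dagger U-\mathbb I\|_\infty\le\theta$ for all of them.

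The Haar average of $GUG^\dagger$ is the scalar $\operatorname{tr}U/(d_Sd_E)$, which is within $\delta$ of $1$. Thus $\|U-\mathbb I\|_\infty\le2\theta$. Together with Lemma 1, this shows that for each $s>0$ there is a dimension-independent $\varepsilon_s>0$ with
$$\mathcal E(U)\le\varepsilon_s\ \Longrightarrow\ \operatorname{dist}(U)\le s/10. \tag{14}$$

We make this linear by taking powers. Let $\nu(H)$ be the operator-norm distance from $H$ to the non-interacting Hamiltonians. For $\|H\|_\infty\le\frac1{10}$,
$$\nu(H)-O(\|H\|_\infty^2)\le\operatorname{dist}(e^{iH})\le\nu(H). \tag{15}$$
The right inequality follows from $\|e^{iH}-e^{iH'}\|_\infty\le\|H-H'\|_\infty$. For the left one, the nearest $G\in\mathcal G$ is within $2\|H\|_\infty$ of $\mathbb I$. It involves no swap, since otherwise $|\operatorname{tr}G|\le d$. So $G=A\otimes B$, and we may choose phases so that $B$ has the eigenvalue $1$. Both factors are then within $O(\|H\|_\infty)$ of $\mathbb I$, and
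$$G=A\otimes\mathbb I+\mathbb I\otimes B-\mathbb I+O(\|H\|_\infty^2).$$
Comparing the anti-Hermitian parts of $G$ and $e^{iH}$ proves (15).

Fix a small universal $s$, and let $\eta=\operatorname{dist}(U)>0$. If $\mathcal E(U)>\varepsilon_s$ we are done, as $\eta\le2$. Otherwise $\eta\le s/10$. After multiplying by an element of $\mathcal G$, we have $U=e^{iH}$ with $\eta\le\nu(H)\le\|H\|_\infty\le2\eta$. For $m=\lfloor s/\|H\|_\infty\rfloor$, (15) gives
$$\operatorname{dist}(U^m)\ge s/4-O(s^2)>s/10 .$$
By (14), $m\,\mathcal E(U)\ge\mathcal E(U^m)>\varepsilon_s$. Hence $\mathcal E(U)\ge(\varepsilon_s/s)\,\eta$. ∎

**Mixed states (proof of the Corollary).** Replacing $U$ by $U^\dagger$ exchanges the two hypotheses, so assume the first. Add an idle system $E'$ to $E$, with $d_Ed_{E'}\neq d_S$. By Theorem 2, $U\otimes\mathbb I$ is within $\varepsilon/c$ of some $U_S\otimes U_{EE'}$. Compressing to a unit vector of $E'$ shows that $U$ is within $\varepsilon/c$ of $U_S\otimes B$ for a contraction $B$. The singular values of $B$ are then at least $1-\varepsilon/c$, and we take $U_E$ to be its unitary polar factor. ∎

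## Discussion

For states, allowing a small error turns laziness from an exception into the rule [2]. For dynamics, it admits only what is already close to trivial. Applying Theorem 2 to $U$ and $U^\dagger$ also gives $\mathcal E(U^\dagger)=O(\mathcal E(U)\ln d)$, however small $\mathcal E(U)$ may be.

The states that we construct are tailored to the coupling, and we make no claim that they are easy to prepare. The proof yields a very small value of $c$. We do not know the optimal constant in either theorem.

## Appendix

**Proof of Lemma 1.** Put $\delta=\sqrt\varepsilon$, which we may assume small. For unit $x,y$, the largest Schmidt probability of $U(x\otimes y)$ is at least $e^{-\varepsilon}$. So this vector is within $\delta$ of a unit product vector $a(x,y)\otimes b(x,y)$. We compare rays in the metric $\mathsf d(a,a')=\sqrt{1-|\langle a|a'\rangle|^2}$.

Fix $y$, and let $x,x'$ have outputs $a\otimes b$ and $a'\otimes b'$. Since $(x+x')\otimes y$ is also a product vector, $a\otimes b+a'\otimes b'$ has $s_2\le4\delta$ and $s_1\le2$. Therefore
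$$\mathsf d(a,a')\,\mathsf d(b,b')=s_1s_2\le8\delta .$$
Two orthogonal inputs $x_1,x_2$ have nearly orthogonal outputs, so one of their two distances is at least $\frac12$. Say it is $\mathsf d(a_1,a_2)$. Then $\mathsf d(b_1,b_2)\le16\delta$. Every $a(x,y)$ is at distance at least $\frac14$ from $a_1$ or $a_2$, so $\mathsf d(b(x,y),b_1)\le48\delta$.

Thus one of $a(\cdot,y)$ and $b(\cdot,y)$ has range of diameter $O(\delta)$, and the other has range of diameter at least $\frac12$. Moving $y$ by at most $\delta$ moves both rays by $O(\delta)$, so the same alternative holds for all $y$. The same reasoning applies with $x$ fixed.

Neither $a$ nor $b$ can be nearly constant in both arguments. Otherwise $U$ would map an orthonormal basis to within $O(\delta)$ of a subspace of at most half the dimension, which is impossible by taking the trace of its projector. After swapping the output factors if necessary, $U(x\otimes y)$ therefore equals $a(x)\otimes b(y)$ up to a phase and an error $O(\delta)$.

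For a fixed $y_0$, the operator $\langle b(y_0)|U|y_0\rangle$ maps each unit $x$ to $a(x)$, up to a phase and $O(\delta)$. It is thus within $O(\delta)$ of an isometry $A$. Construct $B$ in the same way. Counting dimensions shows that both are unitary.

Replace $U$ by $(A\otimes B)^\dagger U$. Then $g(x,y)=\langle xy|U|xy\rangle$ satisfies $1-O(\delta^2)\le|g|\le1$. With one argument fixed, the range of $g$ is convex by the Toeplitz–Hausdorff theorem, and so has diameter $O(\delta)$. Hence $g$ is within $O(\delta)$ of a single phase, which we absorb into $A$. ∎

**Proof of Lemma 2.** The idea is an entropic relative of Flanders' theorem on spaces of low-rank matrices [14]. Let $x,y$ be independent Haar vectors in the two subspaces, and let $\rho$ be the $S$-marginal of $T(x\otimes y)$. Then $\rho$ has entropy at most $\kappa$. Its mean $\omega$ is also the mean $S$-marginal of $TV$. Let $w_i\le1/i$ be the decreasing eigenvalues of $\omega$, and let $P_{s,t}$ project onto the eigenvectors with $s<i\le t$. Primes denote the same objects for $E$.

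Purify the two maximally mixed inputs by reference systems $X_1,X_2$. Apply $T$ and then $P=P_{s,t}$, and call the resulting subnormalized state $\Omega$. The Haar second-moment formula gives
$$\mathbb E\operatorname{tr}(P\rho P)^2=\frac{r^2}{(r+1)^2}\sum_{X\subseteq\{X_1,X_2\}}\operatorname{tr}\Omega_{SX}^2\le\frac1s+\frac{3t}r . \tag{16}$$
Here we used $\Omega_{SX}\le t\,P\otimes\Omega_X\le(t/r)\mathbb I$ for nonempty $X$.

For $\sigma>0$, relative entropy obeys $D(\rho\|\sigma)\le\ln\operatorname{tr}(\sigma^{-1/2}\rho)^2$ [15]. Take $\sigma=(\mathbb I+J)^{-2}$ with $J\ge0$. The right side is then at most $2\ln(1+\|\rho^{1/2}J\rho^{1/2}\|_2)$, so
$$\operatorname{tr}\omega\ln(\mathbb I+J)\le\kappa/2+\mathbb E\|\rho^{1/2}J\rho^{1/2}\|_2. \tag{17}$$

First take $J=r^{\kappa/4}P_{r^\kappa,\sqrt r}$. By (16), the last term of (17) is at most $2r^{-\kappa/4}\le\kappa/2$. The indices $r^\kappa<i\le\sqrt r$ therefore carry weight at most $4/\ln r$.

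Next take $J=\sum_j2^{j/4}P_{\sqrt r,\,2^{-j}r}$, summed over $j\ge0$ with $2^j<\sqrt r$. By the triangle inequality and (16), the last term of (17) is at most $\sum_j2\cdot2^{-j/4}<13$. For $\sqrt r<i\le r$, the operator $\mathbb I+J$ is at least $(r/i)^{1/4}$ on the $i$th eigenvector of $\omega$.

Combining the two choices, and repeating them for $E$, we get
$$\sum_{r^\kappa<i\le r}(w_i+w_i')\ln(r/i)=O(1) \tag{18}$$
with a universal constant.

Put $Y_s=(P_{s,\infty}\otimes P'_{s,\infty})TV$ and $Y=Y_{r^\kappa}$. Then $W=TV-Y$ has rank at most $2r^\kappa$, and for $s\ge r^\kappa$,
$$\mathbb E\|Y-Y_s\|^2\le\sum_{r^\kappa<i\le s}(w_i+w_i').$$

To bound $Y_s$ we compare with Gaussians, as in [16]. Replace $V$ by a complex Gaussian matrix $\Gamma$ of the same covariance, and let $M$ be the resulting version of $Y_s$. Wick's formula gives
$$\mathbb E\|M\|_4^4=\operatorname{tr}(\mathbb EMM^\dagger)^2+\operatorname{tr}(\mathbb EM^\dagger M)^2\le2/s .$$
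Realize $\sqrt r\,V$ as the polar factor of $\Gamma$. Then $\mathbb E[\Gamma|V]=\alpha V$ with $\alpha=\mathbb E\|\Gamma\|_1/\sqrt r$. Hölder's inequality, with $\mathbb E\|\Gamma\|_2^2=1$ and $\mathbb E\|\Gamma\|_4^4=2/r$, shows that $\alpha\ge2^{-1/2}$. By Jensen's inequality, $\mathbb E\|Y_s\|_4^4\le8/s$.

Finally, $\|Y\|_{(t)}^2\le2\|Y-Y_s\|^2+2\sqrt t\,\|Y_s\|_4^2$. With $s=\sqrt{rt}$ this gives
$$\mathbb E\|Y\|_{(t)}^2\le2\sum_{r^\kappa<i\le\sqrt{rt}}(w_i+w_i')+6\,(t/r)^{1/4}.$$
Integrate against $dt/t$ over $[1,r]$. The index $i$ contributes only for $t\ge i^2/r$, a range of measure at most $2\ln(r/i)$. So (18) completes the proof. ∎

**Proof of Lemma 3.** Let there be $m$ vectors. Form the state $\sum_k\sqrt{q_k}\,|e_k\rangle F_k$, where $e_k$ is the $m$-bit string with a single one in position $k$. Let $\tau_S,\tau_E$ be its marginals. Let $\mathsf z$ and $\mathsf x$ be the outcomes of measuring the $m$ qubits in the standard and the Hadamard basis. The uncertainty relation with quantum side information [17] states that
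$$\mathsf S(\mathsf x|S)+\mathsf S(\mathsf z|E)\ge m\ln2 .$$
The outcome $\mathsf x$ is uniform and produces the random signs. With $\Sigma=\sum q_k\ln(2r_k/q_k)$, the relation and the bound on $\mathsf S(F_k)$ give
$$\mathbb E\,\mathsf S\Big(\sum_k\pm\sqrt{q_k}F_k\Big)\ge\mathsf S(\tau_S)+\mathsf S(\tau_E)-\Sigma-1. \tag{19}$$

Let $t_1\ge t_2\ge\cdots$ be the eigenvalues of $\tau_S$, padded with zeros. Draw $k$ from $q$, and measure the $S$-marginal of $F_k$ in the eigenbasis of $\tau_S$, with outcome $i$. Put $g=\max\{1,r_k/i\}$. Ky Fan's principle gives $\mathbb E\ln g\le\sum q_kN_{r_k}(F_k)^2$. Since the $t_j$ decrease,
$$\frac{t_ir_k}{g^2}\le u_k:=\frac2{r_k}\sum_{j\le r_k}jt_j\qquad\text{for all }i.$$
The geometric growth of the $r_k$ implies $\sum_ku_k\le6/\beta$. Jensen's inequality now gives $\mathbb E\ln\frac{t_ir_k}{q_kg^2}\le\ln\frac6\beta$, and hence
$$\mathsf S(\tau_S)\ge\Sigma-2\sum_kq_kN_{r_k}(F_k)^2-\ln(12/\beta).$$
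The same holds for $\tau_E$. Insert both bounds into (19). ∎

**A pretty lazy gate for the purity.** The gate $U_\Phi$ moves unit product vectors by at most $2/\sqrt d$. For any unit $\psi$ we have $\|U_\Phi\psi-\psi\|_4\le2\|\Phi\|_4=2d^{-1/4}$. The purity $\|\psi\|_4^4$ therefore changes by at most $8d^{-1/4}$.

Now let $G\in\mathcal G$ be at distance $\eta$ from $U_\Phi$, so that $G$ moves unit product vectors by at most $\eta+2/\sqrt d$. If $G$ involves the swap, it sends some product vector to an orthogonal one. If not, it has a product eigenbasis, and so $2=\|U_\Phi-\mathbb I\|_\infty\le2\eta+2/\sqrt d$. In both cases $\eta\ge1-2/\sqrt d$. Thus the lower bound of Theorem 2 fails for the purity, and it also fails if only product inputs are tested.
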